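\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}

\title{The worst-case cost of long steps\\ in log-domain and barrier methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a convex quadratic program with $m$ inequalities, short-step interior-point methods reduce the centering parameter $\mu$ by a constant factor in $\bigO(\sqrt m)$ Newton steps. The classical bound for the long-step barrier method is $\bigO(m)$, and the long-step log-domain method was introduced without a bound. We prove that both can be polynomially slower than short-step methods. Started on the central path and stopped at its first certificate of the target accuracy, the long-step log-domain method takes $\bigO(m\log(\mu_0/\mu_f))$ steps. On a program in three variables it takes $\Omega(m)$ steps to divide $\mu$ by five, even if its damping rule is replaced by any rule that does not increase the divergence. For the primal barrier method, we give linear programs in two variables on which recentering after one halving of $\mu$ takes $\Omega(m^{2/3})$ Newton steps for every choice of step sizes in $(0,1]$, and others on which it takes $\Omega(m)$ steps under the usual damping and backtracking rules. For these rules, the classical bound is therefore tight.
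\end{abstract}

\section{Introduction}
Consider a convex quadratic program (QP) with $m$ inequalities,
\begin{equation}\label{qp:main}
  \mbox{minimize } \ \tfrac12 x^TWx+c^Tx \quad \mbox{subject to } \ Ax+b\ge 0,
\end{equation}
where $A\in\R^{m\times n}$ and $W\succeq 0$. We call a triple $(x,s,\lambda)$ \emph{feasible} if
\[
  s=Ax+b,\qquad A^T\lambda=Wx+c,\qquad s\ge0,\qquad \lambda\ge 0,
\]
and \emph{central} for $\mu>0$ if also $s_i\lambda_i=\mu$ for all $i$. Interior-point methods (IPMs) decrease $\mu$ and use Newton's method to stay near the central triples. A \emph{short-step} method decreases $\mu$ by a factor $1-\Theta(1/\sqrt m)$ at a time, and so halves it in $\bigO(\sqrt m)$ Newton steps~\cite{renegar}. A \emph{long-step} method makes a large decrease and then recovers with damped Newton steps. Long steps are preferred in practice, yet their classical analysis gives only $\bigO(m)$ Newton steps per halving. This paper asks whether the loss lies in the analysis or in the methods. We work under the regularity conditions of~\cite{ld}, which ensure that each $\mu>0$ has exactly one central triple.

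\begin{ass}\label{ass:main}
Some $x$ satisfies $Ax+b>0$, the sublevel sets of~\eqref{qp:main} are bounded, and $A^TA+W\succ0$.
\end{ass}
\noindent These conditions hold if $A$ has full column rank and one central triple $(\hat x,\hat s,\hat\lambda)$ exists, because the objective at $x$ exceeds that at $\hat x$ by at least $\langle\hat\lambda,Ax+b-\hat s\rangle$. This covers all of our examples.

\subsection{Long-step methods}\label{sec:methods}
Permenter~\cite{ld} writes $\lambda=\sqrt\mu e^{v}$ and $s=\sqrt\mu e^{-v}$, with exponentials taken elementwise, and applies Newton's method in the variable $v\in\R^m$. Let $\tau:=\mu^{-1/2}$ and let $\circ$ denote the elementwise product. The \emph{Newton direction} $d=d(v,\mu)$ and the point $x=x(v,\mu)$ are the unique solution of
\begin{equation}\label{eq:newton}
  A^T\big(e^v\circ(\ones+d)\big)=\tau(Wx+c),\qquad e^{-v}\circ(\ones-d)=\tau(Ax+b).
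\end{equation}
The direction is affine in $\tau$. It vanishes at the \emph{centered point} $\hat v(\mu)$, the $v$ that represents the central triple. Distance to this point is measured by the \emph{divergence}
\[
  h_\mu(v):=\sum_{i=1}^m\big(2\cosh(v_i-\hat v_i(\mu))-2\big).
\]

The algorithm {\tt longstep} of~\cite{ld} has a parameter $\beta\in[\frac12,1)$ and inputs $v_0\in\R^m$ and $\mu_0>\mu_f>0$. Its iteration $k=1,2,\ldots$ reads as follows.
\begin{itemize}
  \item Let $I=\{\mu>0:\|d(v_{k-1},\mu)\|_\infty\le1\}$. If $I$ contains some $\mu\le\mu_f$, return $x(v_{k-1},\mu)$.
  \item Set $\mu_k=\min(\mu_{k-1},\inf I)$ and $d_k=d(v_{k-1},\mu_k)$.
  \item Set $t_k=\min(1,2\beta/\|d_k\|_\infty^2)$ and $v_k=v_{k-1}+t_kd_k$.
\end{itemize}
The returned point is feasible and $m\mu_f$-suboptimal~\cite[Lemma 3.3]{ld}. The iterates are exactly those of~\cite{ld}. We have only moved the stopping test, so that the algorithm returns the first such point that it finds.

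Replacing the update $s\leftarrow s\circ e^{-td}$ by $s\leftarrow s\circ(\ones-td)$ gives the damped Newton step of the classical \emph{primal barrier method}. Likewise, $\lambda\leftarrow\lambda\circ(\ones+td)$ gives the \emph{dual barrier method}~\cite[Propositions 4.1 and 4.2]{ld}. In their long-step form, these methods divide $\mu$ by a constant and then take Newton steps until $d$ is small.

\subsection{Prior work}
The $\bigO(m)$ bound for long-step barrier methods is proven in~\cite{gonzaga,ahrt} and~\cite[Section 11.5]{bv}. The gap to $\bigO(\sqrt m)$ has motivated modified search directions that narrow or close it~\cite{prt,aizhang}, and recent work recenters without Newton steps~\cite{mmtime}. For {\tt longstep} and its symmetric-cone counterpart, termination is proven in~\cite{ld,geo}. We know of no earlier iteration bound.

Todd and Ye~\cite{toddye} show that a class of long-step primal-dual methods can need $\Omega(m^{1/3})$ iterations for a bounded reduction of the duality gap. Other lower bounds count the turns of the central path~\cite{dnt,abgj}. These also apply to short-step methods, so they cannot separate the two schedules. The closest result to ours is due to Powell~\cite{powell}, who shows that Karmarkar's algorithm can take about $m/20$ iterations on a polygon, where it moves much like the simplex method. We take from him the idea of making an IPM crawl along a polygon, and from~\cite{dnt} the use of repeated inequalities. What we add is a mechanism that forces this behavior from an exactly centered start, within a constant-factor change of $\mu$, and for whole classes of step-size rules. To our knowledge, these are the first lower bounds that place the long-step barrier method above the short-step bound.

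\subsection{Outline of contributions}
Section~\ref{sec:newton} shows that a Newton step for one value of $\mu$ also controls the divergence for every smaller value. Section~\ref{sec:alg} uses this to prove that {\tt longstep} makes $\bigO(m\log(\mu_0/\mu_f))$ iterations from a centered start, for fixed $\beta$, and gives an explicit bound for every other start (Theorem~\ref{thm:upper}). It then shows that the factor $m$ is attained, and that no damping rule that keeps the divergence from increasing can remove it (Theorem~\ref{thm:lower}). Section~\ref{sec:barrier} treats barrier methods with step sizes in $(0,1]$. One halving of $\mu$ can cost $\Omega(m^{2/3})$ Newton steps however the sizes are chosen, and $\Omega(m)$ steps under the usual rules (Theorem~\ref{thm:barrier}).

Throughout, $X\lesssim Y$ and $X=\bigO(Y)$ mean that $|X|\le CY$ for an absolute constant $C$. For positive quantities, $X\asymp Y$ means $X\lesssim Y\lesssim X$.

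\section{Newton's method}\label{sec:newton}
Fix $v\in\R^m$ and $\mu>0$, and let $d=d(v,\mu)$ and $x=x(v,\mu)$. We will use three facts from~\cite[Lemma 2.3, Theorem 2.2 and Lemma 3.3]{ld}.
\begin{enumerate}[label=(F\arabic*)]
  \item\label{f:low} If $\|d\|\ge1$, then $h_\mu(v)\ge\frac12$.
  \item\label{f:half} If $\|d\|_\infty\le1$, then $h_\mu(v+d)\le\frac12h_\mu(v)$.
  \item\label{f:feas} If $\|d\|_\infty\le1$, then $\big(x,\ \sqrt\mu e^{-v}\circ(\ones-d),\ \sqrt\mu e^{v}\circ(\ones+d)\big)$ is a feasible triple.
\end{enumerate}
To each feasible triple $(\bar x,\bar s,\bar\lambda)$ we attach the nonnegative function
\[
  G(u):=\tau\big(\langle\bar s,e^u\rangle+\langle\bar\lambda,e^{-u}\rangle\big).
\]
For an optimal triple, this quantity is familiar from the analysis of infeasible IPMs~\cite[Chapter 6]{wright}. The next lemma extends the computation in~\cite[Lemma 2.2]{ld} to an arbitrary triple.

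\begin{lem}\label{lem:identity}
For every feasible triple,
\begin{equation}\label{eq:identity}
  G(v)+\langle\nabla G(v),d\rangle=m+\tau^2\langle\bar s,\bar\lambda\rangle-\|d\|^2-\tau^2(x-\bar x)^TW(x-\bar x).
\end{equation}
Further, for $0<\mu'\le\mu$ and $r:=\sqrt{\mu'/\mu}$,
\begin{equation}\label{eq:future}
  h_{\mu'}(v)+\langle\nabla h_{\mu'}(v),d\rangle\le m(r+r^{-1}-2)-\|d\|^2.
\end{equation}
\end{lem}
\begin{proof}
By~\eqref{eq:newton} and feasibility,
\[
  e^{-v}\circ(\ones-d)-\tau\bar s=\tau A(x-\bar x),\qquad
  A^T\big(e^v\circ(\ones+d)-\tau\bar\lambda\big)=\tau W(x-\bar x).
\]
Hence $\langle e^{-v}\circ(\ones-d)-\tau\bar s,\ e^v\circ(\ones+d)-\tau\bar\lambda\rangle=\tau^2(x-\bar x)^TW(x-\bar x)$. Expanding the left side gives~\eqref{eq:identity}. For the central triple of $\mu'$, we have $G=r(h_{\mu'}+2m)$ and $\tau^2\langle\bar s,\bar\lambda\rangle=r^2m$. Dividing~\eqref{eq:identity} by $r\le 1$ then gives~\eqref{eq:future}.
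\end{proof}
\noindent Taking $v=\hat v(\mu)$ in~\eqref{eq:future} recovers~\cite[Lemma 3.1]{ld}:
\begin{equation}\label{eq:path}
  h_{\mu'}(\hat v(\mu))\le m(r+r^{-1}-2).
\end{equation}
We next pass from derivatives to the finite step taken by {\tt longstep}. Let $\gamma:=1-\beta\in(0,\frac12]$.

\begin{lem}\label{lem:step}
Suppose that $K:=\|d\|_\infty\ge1$. Let $t=\min(1,2\beta/K^2)$ and $\bar t=\sinh(tK)/K$. Then $t\le\bar t\le 2t$, and the following statements hold.
\begin{enumerate}[label=(\alph*)]
  \item For every feasible triple, $G(v+td)\le G(v)+\bar t\,(m+\tau^2\langle\bar s,\bar\lambda\rangle)-1$.
  \item For $0<\mu'\le\mu$, we have $h_{\mu'}(v+td)\le(1-\gamma\bar t)\,h_{\mu'}(v)+\bar t\,m\big(\sqrt{\mu/\mu'}-1\big)-(1-t)$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $tK\le\sqrt2$, we have $t\le\bar t\le2t$. We also have $\bar t\|d\|^2\ge tK^2\ge1$ and
\[
  \cosh(tK)-1=\sinh(tK)\tanh(tK/2)\le\tfrac12\bar t\,tK^2\le\beta\bar t .
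\]
Let $f\ge 0$ satisfy $f''\le K^2f+2B$ for a constant $B\ge0$. Variation of constants gives
\begin{align*}
  f(t)&\le f(0)\cosh(tK)+\bar tf'(0)+2B\,\frac{\cosh(tK)-1}{K^2}\\
      &\le(1-\gamma\bar t)f(0)+\bar t\big(f(0)+f'(0)\big)+t\bar tB .
\end{align*}
The function $f(u)=G(v+ud)$ qualifies with $B=0$, so~\eqref{eq:identity} gives (a). The function $f(u)=h_{\mu'}(v+ud)$ qualifies with $B=\|d\|^2$, so~\eqref{eq:future} and $r\le1$ give (b).
\end{proof}

\section{Long-step algorithm}\label{sec:alg}
Every completed iteration of {\tt longstep} has $\mu_k\ge\mu_f$. It also has $\|d_k\|_\infty\ge1$, since otherwise $I$ would contain points below $\mu_k$. We call the iteration \emph{long} if $\|d_k\|_\infty=1$. Long iterations have $t_k=1$, and $\mu$ changes only in long iterations. We write $h_k:=h_{\mu_k}(v_{k-1})$, and we write $\bar t_k$ for the value of $\bar t$ in iteration $k$.

\subsection{Iteration bound}
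Let $D:=\|v_0-\hat v(\mu_0)\|_\infty$. The next lemma says that the divergence can stay large only while $\mu$ is falling quickly. Its proof compares $\sqrt{\mu_k}$ with a moving average of its past values.

\begin{lem}\label{lem:budget}
The numbers $w_k:=\bar t_k\min(h_k,m)$ satisfy
$\sum_k w_k\le\frac{3m}{2\gamma^2}\big(D+\frac12\log\frac{\mu_0}{\mu_f}\big)$.
\end{lem}
\begin{proof}
Let $\nu_0=e^D\sqrt{\mu_0}$ and $\nu_k=(1-\gamma\bar t_k)\nu_{k-1}+\gamma\bar t_k\sqrt{\mu_k}$. Since $\gamma\bar t_k\le1$, we have $\nu_k\ge\sqrt{\mu_f}$. We claim that
\begin{equation}\label{eq:average}
  h_\mu(v_k)\le\frac m\gamma\Big(\frac{\nu_k}{\sqrt\mu}-1\Big)\qquad\mbox{for all }0<\mu\le\mu_k .
\end{equation}
By~\eqref{eq:path}, $h_\mu(v_0)+2m\le e^D\big(h_\mu(\hat v(\mu_0))+2m\big)\le2m\nu_0/\sqrt\mu$. This proves the case $k=0$, as $\gamma\le\frac12$. The inductive step is Lemma~\ref{lem:step}(b).

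Applying~\eqref{eq:average} to $v_{k-1}$ with $\mu=\mu_k$ gives $\sqrt{\mu_k}/\nu_{k-1}\le m/(m+\gamma h_k)$. Therefore
\[
  \log\frac{\nu_{k-1}}{\nu_k}\ge1-\frac{\nu_k}{\nu_{k-1}}
  =\gamma\bar t_k\Big(1-\frac{\sqrt{\mu_k}}{\nu_{k-1}}\Big)
  \ge\frac{\gamma^2\bar t_kh_k}{m+\gamma h_k}\ge\frac{2\gamma^2}{3m}w_k .
\]
Summing over $k$ proves the lemma.
\end{proof}

We now charge the iterations to this budget. Let $(x^*,s^*,\lambda^*)$ be a feasible triple with $\langle s^*,\lambda^*\rangle=0$, which exists by Assumption~\ref{ass:main}, and let
$G_0:=\mu_0^{-1/2}\big(\langle s^*,e^{v_0}\rangle+\langle\lambda^*,e^{-v_0}\rangle\big)$.

\begin{thm}\label{thm:upper}
For every $\beta\in[\frac12,1)$ and every input, {\tt longstep} completes at most
\[
  G_0+2m+\frac{9m}{(1-\beta)^2}\Big(D+\frac12\log\frac{\mu_0}{\mu_f}\Big)
\]
iterations. If $v_0=\hat v(\mu_0)$, it completes at most $\frac{9m}{2(1-\beta)^2}\log\frac{\mu_0}{\mu_f}$ iterations.
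\end{thm}
\begin{proof}
Split the run into \emph{phases}, starting a new phase at each long iteration. Any iterations before the first long one form the \emph{initial phase}. Within a phase, $\mu_k$ is constant, and by Lemma~\ref{lem:step}(b) iteration $k$ lowers the divergence by at least $1-t_k$. We count three types of iteration.

\emph{Type 1: $h_k>m$.} These are the first $J$ iterations of their phase, for some $J$, and they have $w_k=m\bar t_k$. Suppose that $J\ge1$ and that the phase starts with a long iteration. Use the triple that~\ref{f:feas} provides in that iteration. It has $\tau^2\langle\bar s,\bar\lambda\rangle\le m$, and $G=2m$ at the start of the phase. Since $G\ge0$, Lemma~\ref{lem:step}(a) gives $J\le2m+2\sum w_k$, with the sum taken over these $J$ iterations. The first term of the sum is at least $m$, so $J\le4\sum w_k$. In the initial phase, the optimal triple gives $J\le G_0+\sum w_k$ in the same way.

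\emph{Type 2: $h_k\le m$ and $t_k\ge\frac12$.} Each of these has $w_k\ge\frac14$ by~\ref{f:low}.

\emph{Type 3: $h_k\le m$ and $t_k<\frac12$.} Each of these lowers the divergence by at least $\frac12$. A phase that starts at iteration $j$ therefore contains at most $2\min(h_j,m)$ of them. This is at most $2w_j$ if iteration $j$ is long, and at most $2m$ for the initial phase.

In total there are at most $G_0+2m+6\sum_kw_k$ iterations, and Lemma~\ref{lem:budget} gives the first bound. If $v_0=\hat v(\mu_0)$, then $D=0$ and the initial phase is empty, which gives the second.
\end{proof}

The term $G_0$ is at most $m$ once $\mu_0$ is large enough, but it cannot be dropped. To see this, minimize $cx$ over $x\ge0$ with $c>4$, starting from $v_0=0$ and $\mu_0=1$. Here $G_0=c$, $D=\log c$ and $d=\tau ce^{-v}-1$. While $v\le\log2$, the parameter $\mu$ does not change and each step raises $v$ by at most $4/(c-2)$. Hence $\Omega(c)$ iterations occur.

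The long iterations themselves obey the short-step bound.

\begin{prop}\label{prop:long}
If $v_0=\hat v(\mu_0)$, then at most $5\sqrt m\log(\mu_0/\mu_f)$ iterations are long.
\end{prop}
\begin{proof}
Consider $\Phi:=\log(1+\frac12h_\mu(v))$, which is nonnegative and initially zero. No Newton step increases it. By~\ref{f:low} and~\ref{f:half}, the step of a long iteration lowers it by at least $\log\frac{10}9>\frac1{10}$. Since $\|\nabla h_\mu\|^2\le h_\mu^2+4h_\mu$, it is a $1$-Lipschitz function of $v-\hat v(\mu)$. Finally, $\|v-\hat v(\mu')\|^2\le h_{\mu'}(v)$, so applying~\eqref{eq:path} along ever finer partitions gives $\|\hat v(\mu)-\hat v(\mu')\|\le\frac12\sqrt m\log(\mu/\mu')$. The updates of $\mu$ thus raise $\Phi$ by at most $\frac12\sqrt m\log(\mu_0/\mu_f)$ in total.
\end{proof}

\subsection{A hard instance}
By Proposition~\ref{prop:long}, any excess over the short-step bound is spent on recovery from long iterations. One might blame the cautious step size $2\beta/\|d\|_\infty^2$. We show that even exact line search on the divergence does not help.

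For a large integer $N$, let $R_0:=\sum_{|i|\le N}(1+i^2/2)^{-1}$, so that $1\le R_0\le1+\sqrt2\pi<5.5$. Consider the following QP in $x=(y,w,z)$, which has $m=2N^2+2N+1$ inequalities:
\begin{equation}\label{qp:hard}
\begin{aligned}
  \mbox{minimize }\quad&\tfrac12z^2+R_0w-\tfrac12Ny\\
  \mbox{subject to}\quad&w-iy+\tfrac12i^2\ge0&&(i=-N,\ldots,N),\\
  &y+2N\ge0&&(N^2\mbox{ copies}),\\
  &z-y\ge0&&(N^2\mbox{ copies}).
\end{aligned}
\end{equation}
The first group describes a polygon circumscribed about the parabola $w=y^2/2$. The point $(0,1,N)$ is central for $\mu=1$. The other groups are tuned so that $y$ is constant along the tangent of the central path at this point, although it moves by $\Omega(N)$ along the path itself.

In this subsection $s:=e^{-v}$, and the index $i$ runs over the first group. Copies of an inequality keep equal entries in $s$ and $d$. For the last two groups we write these as $s_{\rm a}=2N\phi$, $s_{\rm b}=N\psi$ and $d_{\rm a},d_{\rm b}$. Let $(Y,U,Z):=\tau x(v,\mu)$ and $P(u):=U-Yu+\tau u^2/2$. The second equation of~\eqref{eq:newton} reads
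\begin{equation}\label{eq:primal}
  d_i=1-\frac{P(i)}{s_i},\qquad d_{\rm a}=1-\frac{Y+2N\tau}{2N\phi},\qquad d_{\rm b}=1-\frac{Z-Y}{N\psi}.
\end{equation}
After substituting $d_{\rm a}$ and $d_{\rm b}$, the first becomes
\begin{equation}\label{eq:dual}
  Z=\frac{2N\psi+Y}{1+\psi^2},\qquad
  \sum_i\frac{1+d_i}{s_i}=\tau R_0,\qquad
  \sum_i i\,\frac{1+d_i}{s_i}=Ng-\kappa Y,
\end{equation}
where
\[
  g:=\frac\tau2\Big(1-\frac1{\phi^2}\Big)+\frac1\phi-\frac{2\psi}{1+\psi^2},\qquad
  \kappa:=\frac1{4\phi^2}+\frac1{1+\psi^2}.
\]

\begin{lem}\label{lem:first}
On input $(\hat v(1),1,\frac15)$, the first iteration of {\tt longstep} is long, and $\tau_1:=\mu_1^{-1/2}=1+\delta$ for some $\delta\in[\frac1{10},1]$. At $v_1$ we have $\phi=e^\delta$, $\psi=1$, and
\[
  s_i=\tfrac12e^\delta i^2+\bigO(1),\qquad e^{-1}\le\sum_i1/s_i\le15,\qquad h_{\mu_1}(v_1)\lesssim N^2 .
\]
\end{lem}
\begin{proof}
At $v_0$ we have $s_i=1+i^2/2$ and $\phi=\psi=1$, so $g=0$ for all $\tau$. Let $S=\sum_is_i^{-2}\ge1$. Then~\eqref{eq:primal} and~\eqref{eq:dual} are solved by $Y=0$, $Z=N$, $U=\tau-2(\tau-1)R_0/S$ and
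\[
  d_i=(\tau-1)\Big(\frac{2R_0}{Ss_i}-1\Big),\qquad d_{\rm a}=1-\tau,\qquad d_{\rm b}=0 .
\]
Hence $\|d\|_\infty=|\tau-1|/\delta$ for a fixed $\delta\in[\frac1{10},1]$. It follows that $\inf I=(1+\delta)^{-2}\ge\frac14$, so the algorithm does not stop and takes a full step. This step multiplies $s$ by $e^{-d}$, which gives the claims about $s$. The bound on the divergence follows from~\eqref{eq:path} and $\|v_1-v_0\|_\infty=1$.
\end{proof}

The later iterates resemble $v_1$ in the following sense. Let $E$ be an absolute constant such that the $\bigO(1)$ term in Lemma~\ref{lem:first} is at most $E-1$ in absolute value. Let $\epsilon>0$ be a small absolute constant, on which the implied constants in the next two lemmas do not depend.

\begin{defn}
A point $v$ is \emph{regular} if $|\log\phi-\delta|\le\epsilon$, $|\log\psi|\le\epsilon$, $\frac14\le\sum_i1/s_i\le16$, and there is a quadratic polynomial $Q$ with $1\le Q''\le3$ and minimizer $\bar y$ such that $|\bar y|\le\epsilon N$ and $|s_i-Q(i)|\le E$ for all $i$.
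\end{defn}

\begin{lem}\label{lem:direction}
Let $v$ be regular, let $N$ be large, and write $r_i:=i-\bar y$. Then $s_i\asymp1+r_i^2$. For every $\tau\ge\tau_1$, some index $j$ has $|r_j|\le1$ and $|d_j|\gtrsim N$. For $\tau=\tau_1$, we also have
\[
  d_i=\bigO\Big(\frac N{1+|r_i|}\Big),\qquad d_{\rm a},d_{\rm b}=\bigO(1),\qquad P'(\bar y),Z=\bigO(N),\qquad\|d\|^2\lesssim N^2 .
\]
\end{lem}
\begin{proof}
Positivity of the $s_i$ nearest to $\bar y$ bounds $Q(\bar y)$ below, and $\sum_i1/s_i\ge\frac14$ bounds it above. Thus $s_i=\frac12Q''r_i^2+\bigO(1)$. Together with $s_i\ge\frac1{16}$, this gives $s_i\asymp1+r_i^2$. The sums $S_l:=\sum_ir_i^l/s_i^2$ therefore satisfy $S_0\asymp1$ and $S_1,S_2=\bigO(1)$, and $\sum_i|r_i|/s_i\lesssim\log N$.

Since $2\psi\le1+\psi^2$, we have $g\ge(1-\phi^{-1})\big(\frac\tau2(1+\phi^{-1})-1\big)$. At $\tau=1+\delta$ and $\phi=e^\delta$ both factors are positive, because $(1+\delta)(1+e^{-\delta})>(1+\delta)(2-\delta)\ge2$. By compactness of $[\frac1{10},1]$, for small $\epsilon$ we get $g\asymp\tau$ for all $\tau\ge\tau_1$. Also $\kappa\asymp1$.

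Write $P(i)=q-pr_i+\tau r_i^2/2$, where $p=Y-\tau\bar y=-P'(\bar y)$. By~\eqref{eq:primal},
\begin{equation}\label{eq:shape}
  d_i=\frac{pr_i-q}{s_i}+\bigO(\tau).
\end{equation}
Substitute this into the last two equations of~\eqref{eq:dual}, after subtracting $\bar y$ times the former from the latter. We obtain
\[
  pS_1-qS_0=\bigO(\tau),\qquad pS_2-qS_1+\kappa p=Ng+\bigO\big(\tau(\epsilon N+\log N)\big).
\]
Eliminating $q$ leaves $p$ with the coefficient $S_2-S_1^2/S_0+\kappa$, which is $\asymp1$ by Cauchy--Schwarz. For small $\epsilon$ and large $N$, it follows that $p\asymp\tau N$ and $q=\bigO(\tau N)$. One of the two indices nearest to $\bar y$ has $|pr_j-q|\ge p/2$, and so $|d_j|\gtrsim N$. The upper bounds follow from~\eqref{eq:primal}, \eqref{eq:dual} and~\eqref{eq:shape}, since $\tau_1\le2$ and $|r_i|\le2N$.
\end{proof}

The index $j$ marks a side of the polygon that is nearly active at $v$ and far from active at the centered point. It contributes $\Omega(N^2)$ to the divergence, and this makes the divergence sharply curved along $d$.

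\begin{lem}\label{lem:tiny}
Let $v$ be regular with $h_{\mu_1}(v)\le h_{\mu_1}(v_1)$, let $d=d(v,\mu_1)$, and let $N$ be large. If $t>0$ and $h_{\mu_1}(v+td)\le h_{\mu_1}(v)$, then $t\lesssim N^{-2}$.
\end{lem}
\begin{proof}
Let $(\hat x,\hat s,\hat\lambda)$ be the central triple for $\mu_1$, with $\hat x=(\hat y,\hat w,\hat z)$. We first show that $|\hat y|\gtrsim N$, and may assume $|\hat y|\le N$. We have $\hat s_i=\sigma+(i-\hat y)^2/2$ for some $\sigma>-\frac18$. Since $\sum_i\hat\lambda_i=R_0$ and $\sum_i\hat\lambda_i\hat s_i\le2N+1$, Cauchy--Schwarz gives $\sum_ii\hat\lambda_i=R_0\hat y+\bigO(\sqrt N)$. On the other hand, centrality gives $\hat z>0$ and $\hat z(\hat z-\hat y)=N^2\mu_1$, and
\[
  \sum_ii\hat\lambda_i=\frac N2+\frac{N^2\mu_1}{\hat y+2N}-\hat z=\frac N2(1-\sqrt{\mu_1})^2+\bigO(|\hat y|).
\]
As $1-\sqrt{\mu_1}\ge\frac1{11}$, we conclude that $|\hat y|\gtrsim N$.

Let $j$ be the index from Lemma~\ref{lem:direction} and let $j'$ be the index nearest to $\hat y$. For small $\epsilon$ we have $|j-j'|\gtrsim N$. Hence $\hat s_j\ge\hat s_j-\hat s_{j'}\ge\frac12|j-j'|(|j-j'|-1)\gtrsim N^2$.

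Now let $f(t)=h_{\mu_1}(v+td)$. By~\eqref{eq:identity},
\[
  -f'(0)=f(0)+\|d\|^2+(Z-\tau_1\hat z)^2 .
\]
The last group of inequalities contributes at least $\tau_1\hat zN\psi$ to $f(0)+2m\lesssim N^2$, so $\hat z\lesssim N$. Therefore $f'(0)=\bigO(N^2)$. The function $f+2m$ is a sum of exponentials in $t$, one of which is $\tau_1(\hat s_j/s_j)e^{td_j}$. By convexity of the others,
\[
  f(t)-f(0)-tf'(0)\ge\tau_1\frac{\hat s_j}{s_j}\big(e^{td_j}-1-td_j\big)\gtrsim N^2\min(t^2N^2,tN).
\]
If $f(t)\le f(0)$, then $\min(tN^2,N)\lesssim1$. For large $N$ this forces $t\lesssim N^{-2}$.
\end{proof}

\begin{thm}\label{thm:lower}
On the QP~\eqref{qp:hard} with input $(\hat v(1),1,\frac15)$, the algorithm {\tt longstep} makes $\Omega(m)$ iterations. The same holds if, whenever $\|d_k\|_\infty>1$, the step size is replaced by an arbitrary $t_k>0$ with $h_{\mu_k}(v_k)\le h_{\mu_k}(v_{k-1})$.
\end{thm}
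\begin{proof}
By Lemma~\ref{lem:step}(b), it suffices to prove the second statement. Suppose that the current iterate is regular, that its divergence is at most $h_{\mu_1}(v_1)$, and that the current parameter is $\mu_1$. By Lemma~\ref{lem:direction}, the set $I$ contains no $\mu\le\mu_1$. The algorithm therefore neither stops nor changes $\mu$, and by Lemma~\ref{lem:tiny} its step size is $t\lesssim N^{-2}$.

Lemma~\ref{lem:direction} gives $\|td\|_\infty\lesssim1/N$ and $t^2s_id_i^2\lesssim t^2N^2\lesssim t$. By~\eqref{eq:primal} and~\eqref{eq:dual}, the new slacks $s_i^+=s_ie^{-td_i}$ then satisfy
\[
  s_i^+=(1-t)s_i+tP(i)+\bigO(t),\qquad
  \sum_i\frac1{s_i^+}=(1-t)\sum_i\frac1{s_i}+t\tau_1R_0+\bigO(t).
\]
Replace $Q$ by $(1-t)Q+tP$. Its second derivative stays in $[1,3]$ and its minimizer moves by $\bigO(tN)$. The error $\max_i|s_i-Q(i)|$ grows by at most $\bigO(t)$, and $\sum_i1/s_i$, $\log\phi$ and $\log\psi$ change by $\bigO(t)$. By Lemma~\ref{lem:first}, the point $v_1$ with $Q(u)=e^\delta u^2/2$ satisfies the bounds on these four quantities, and on $\bar y/N$, with a constant margin. The iterates thus remain regular for $\Omega(N^2)=\Omega(m)$ iterations.
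\end{proof}

\section{Comparison with barrier methods}\label{sec:barrier}
Barrier methods choose their steps by the barrier function and may let the divergence grow, so Lemma~\ref{lem:tiny} has no counterpart for them. We show that larger steps incur a different cost. They push the iterate toward the polygon, where all later steps must be short.

We take $W=0$, start at the central point for $\mu=2$, and apply Newton's method for $\mu=1$. The iterate is a point $x$ with $s=Ax+b>0$. With $v=-\log s$ and $d=d(v,1)$, the update $s\leftarrow s\circ(\ones-td)$ is a Newton step of size $t$ for the function $c^Tx-\sum_i\log s_i$, and $\|d\|$ is the Newton decrement. We call $t$ \emph{admissible} if $0<t\le1$ and the new slacks are positive.

\subsection{Instances}
Let $\epsilon>0$ be a small absolute constant, on which implied constants do not depend. Let $M$ be a large integer, and let $\sqrt M\le\rho_0\le M^{2/3}$ and $0\le\rho_1\le\epsilon M$. Define
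\[
  \Psi(u):=\rho_0u+\rho_1u^3,\qquad\rho(u):=\Psi'(u)=\rho_0+3\rho_1u^2 .
\]
The \emph{nodes} $u_i$ are the points of $[-2,2]$ at which $\Psi$ is an integer. They are symmetric about zero, have density $\rho$, and number at most $M$. Since $|\rho'|/\rho\le\sqrt{3\rho_1/\rho_0}\le M^{1/4}$,
\begin{equation}\label{eq:slow}
  \mbox{$\rho$ changes by a factor $1+o(1)$ over distances $\bigO(M^{-3/10})$, as $M\to\infty$.}
\end{equation}
Our linear program (LP) in $x=(y,w)$ has $m\le2M$ inequalities:
\begin{equation}\label{lp:hard}
\begin{aligned}
  \mbox{minimize }\quad&2R_0w-\tfrac12My\\
  \mbox{subject to}\quad&s_i:=w-u_iy+\tfrac12u_i^2\ge0&&(\mbox{each node }u_i),\\
  &s_{\rm a}:=4-y\ge0&&(M\mbox{ copies}).
\end{aligned}
\end{equation}
To specify $R_0$, and for later use, we attach to each strictly feasible point the quantities
\[
  \sigma:=w-\tfrac12y^2,\qquad r_i:=u_i-y,\qquad R:=\sum_i\frac1{s_i},\qquad\rho:=\rho(y),\qquad\ell:=\frac\rho R+\frac1\rho ,
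\]
where $i$ runs over the nodes. Thus $s_i=\sigma+r_i^2/2$. The starting point is $y=0$, $w=(200\rho_0/M)^2$, and in this section $R_0$ denotes the value of $R$ there. By symmetry of the nodes, the starting point is central for $\mu=2$.

The next lemma shows that $R$ controls the height $\sigma$ above the parabola.

\begin{lem}\label{lem:sums}
We have $M/50\le R_0\le M/40$. At a strictly feasible point with $|y|\le1$ and $R\ge M/200$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
  \item $|\sigma|\le400\ell^2$.
  \item If $\rho^2\ge8R$, then $\sigma>0$ and $\rho/R\le\sqrt\sigma\le23\rho/R$, and $\sum_ir_i/s_i=\bigO(\rho_0+\rho_1)$.
\end{enumerate}
\end{lem}
\begin{proof}
The sum of a function $f$ over the nodes differs from $\int_{-2}^2f(u)\rho(u)\,du$ by at most $|f(-2)|+|f(2)|$ plus the total variation of $f$. Let $|y|\le1$ and $\sigma=\omega^2$ with $\omega>0$. Apply this bound to $1/(\omega^2+r^2/2)$ and to $r/(\omega^2+r^2/2)$, where $r=u-y$. In each integral, the range $|r|>1$ contributes $\bigO(\rho_0+\rho_1)$. On $|r|\le1$ we expand $\rho(u)=\rho+6\rho_1yr+3\rho_1r^2$, and the odd terms of the integrand cancel. Since $\int_\R dr/(\omega^2+r^2/2)=\sqrt2\pi/\omega$, we get
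\begin{equation}\label{eq:sums}
  \Big|\sum_i\frac1{s_i}-\frac{\sqrt2\pi\rho}\omega\Big|\le\frac2{\omega^2}+\bigO(\rho_0+\rho_1),\qquad
  \sum_i\frac{r_i}{s_i}=\bigO\Big(\rho_0+\rho_1+\frac1\omega\Big).
\end{equation}
For small $\epsilon$ and large $M$, the first $\bigO$-term is at most $M/1000$. Taking $y=0$ and $\omega=200\rho_0/M$ gives the bounds on $R_0$.

For fixed $y$, the sum $\sum_i1/s_i$ decreases in $\sigma$. Since $\ell\ge\rho/R$ and $\ell^2\ge4/R$, the estimate~\eqref{eq:sums} shows that this sum is less than $R$ at $\omega=20\ell$. Hence $\sigma\le400\ell^2$. By~\eqref{eq:slow}, some node lies within $2/\rho$ of $y$, and its slack is positive. Hence $\sigma>-2\ell^2$, which proves (a).

If $\rho^2\ge8R$, then~\eqref{eq:sums} shows that the sum exceeds $R$ at $\omega=\rho/R$, so $\sigma\ge(\rho/R)^2$. In this case we also have $\ell\le\frac98\rho/R$ and $1/\sqrt\sigma\le\rho/8$. The rest of (b) now follows from (a) and~\eqref{eq:sums}.
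\end{proof}

\subsection{A single step}
Suppose that an admissible step of size $t$ moves $(y,w)$ to $(y+p,\ w+yp+q)$. We mark new values with a superscript $+$. Then
\begin{equation}\label{eq:move}
  \sigma^+=\sigma+q-\tfrac12p^2,\qquad\Delta_i:=s_i^+-s_i=q-r_ip=-ts_id_i,\qquad td_{\rm a}=p/s_{\rm a}.
\end{equation}
The first equation of~\eqref{eq:newton} reads
\begin{equation}\label{eq:forces}
  \sum_i\frac{1+d_i}{s_i}=2R_0,\qquad\sum_iu_i\frac{1+d_i}{s_i}+M\frac{1+d_{\rm a}}{s_{\rm a}}=\frac M2 .
\end{equation}
In particular,
\begin{equation}\label{eq:relax}
  \sum_i\Delta_i/s_i^2=t(R-2R_0)\le tR .
\end{equation}

\begin{defn}
A strictly feasible point is \emph{trapped} if $|y|\le\frac12$, $R\ge M/100$ and $\rho/R\le M^{-3/10}$.
\end{defn}

\begin{lem}\label{lem:short}
Every admissible step from a trapped point satisfies $R^+\ge R/2$, $p=\bigO(\ell)$ and $q=\bigO(\ell^2)$. Further, $\|d\|_\infty>1$ at every trapped point.
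\end{lem}
\begin{proof}
By Cauchy--Schwarz and~\eqref{eq:relax}, $R^2\le R^+\sum_is_i^+/s_i^2\le R^+(1+t)R$. Thus $R^+\ge R/2$. The same bound holds after any fraction of the step, since smaller step sizes are also admissible.

Let $\alpha_0=\min(1,300\ell/|p|)$. For $0\le\alpha\le\alpha_0$, the point reached after a fraction $\alpha$ of the step has $|y|\le1$, has $R\ge M/200$, and by~\eqref{eq:slow} has a value of $\ell$ at most three times the original. Lemma~\ref{lem:sums}(a) then gives
\[
  |\sigma+\alpha q-\tfrac12\alpha^2p^2|\le3600\ell^2\qquad(0\le\alpha\le\alpha_0).
\]
A quadratic bounded by $B$ in absolute value on $[0,1]$ has coefficients at most $8B$. Hence $\alpha_0|p|\le240\ell$ and $\alpha_0|q|\lesssim\ell^2$. The first inequality forces $\alpha_0=1$, which proves the bounds on $p$ and $q$.

Now suppose that $\|d\|_\infty\le1$. The terms of the first sum in~\eqref{eq:forces} are then nonnegative, so $M(1+d_{\rm a})/s_{\rm a}\ge M/2-4R_0\ge0.4M$. As $s_{\rm a}\ge3.5$, we get $d_{\rm a}\ge0.4$. The step size $t=\frac12$ is admissible and has $p=ts_{\rm a}d_{\rm a}\ge0.7$, which contradicts $p=\bigO(\ell)=o(1)$.
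\end{proof}
\noindent With $d=0$, the last argument also shows that the central point for $\mu=1$ has $y\ge\frac32$. Trapped points are therefore far from it.

The next lemma is the heart of the lower bounds. A step of relative length $\eta$ lowers $R$ by a term of first order in $\eta$ and raises it by a term of second order. The first-order term carries the small factor $\rho/M$.

\begin{lem}\label{lem:pump}
Take an admissible step from a trapped point with $\rho^2\ge8R$. Let $\omega=\sqrt\sigma$ and $\eta=\max(|p|/\omega,\,|q|/\omega^2)$. Then $\eta\lesssim1$ and, for absolute constants $c_1,C_1>0$,
\[
  \frac{R^+}R\ge1-C_1\frac\rho M\eta+c_1\eta^2,\qquad\|td\|^2\lesssim\frac{\rho^2}R\,\eta^2 .
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:sums}(b), $\omega\asymp\rho/R\asymp\ell$, so $\eta\lesssim1$ by Lemma~\ref{lem:short}. Since $|\Delta_i|\le\eta\omega(\omega+|r_i|)$ and $s_i=\omega^2+r_i^2/2$, we have
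\[
  \Delta_i^2\le3\eta^2\omega^2s_i,\qquad|r_i\Delta_i|\le3\eta\omega s_i .
\]
The first inequality gives $\|td\|^2\le\eta^2\omega^2(3R+M)\lesssim\eta^2\rho^2/R$.

We next bound $t$. Subtracting $y$ times the first equation of~\eqref{eq:forces} from the second and multiplying by $t$ yields
\[
  -\sum_i\frac{r_i\Delta_i}{s_i^2}+\frac{Mp}{s_{\rm a}^2}
  =t\Big(\frac M2-\frac M{s_{\rm a}}-2yR_0-\sum_i\frac{r_i}{s_i}\Big).
\]
The left side is at most $\eta\omega(3R+M)\lesssim\eta\rho$. By Lemma~\ref{lem:sums}, the right side is at least $tM/8$. Hence $t\lesssim\eta\rho/M$.

Finally, by~\eqref{eq:relax},
\[
  R^+=R-\sum_i\frac{\Delta_i}{s_i^2}+\sum_i\frac{\Delta_i^2}{s_i^2s_i^+}\ge(1-t)R+\sum_i\frac{\Delta_i^2}{s_i^2s_i^+}.
\]
Consider the nodes with $\omega/2\le|r_i|\le\omega$ on a side of $y$ where $q$ and $-r_ip$ do not have opposite signs. By~\eqref{eq:slow} and $\rho\omega\ge8$, there are at least $\rho\omega/4$ of them. Each has $|\Delta_i|\ge\eta\omega^2/2$ and $s_i,s_i^+\lesssim\omega^2$. The last sum is therefore $\gtrsim\eta^2\rho/\omega\gtrsim\eta^2R$.
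\end{proof}

\subsection{Lower bounds}
With equally spaced nodes, Lemma~\ref{lem:pump} limits the sum of the squared displacements, whatever the step sizes. With nodes that become denser along the way, it holds any rule that avoids very small steps to a bounded number of sides per iteration.

\begin{thm}\label{thm:barrier}
Apply the primal barrier method with $\mu=1$ to the LP~\eqref{lp:hard}, starting from its central point for $\mu=2$. There is an absolute constant $c_0>0$ for which the following statements hold.
\begin{enumerate}[label=(\alph*)]
  \item Let $\rho_0=M^{2/3}$ and $\rho_1=0$, with $M$ large. For every sequence of admissible step sizes, the first $c_0m^{2/3}$ iterates have $\|d\|_\infty>1$.
  \item Fix $\theta\in(0,1]$, and let $\rho_0=\sqrt M$ and $\rho_1=\epsilon\theta M$, with $M$ large in terms of $\theta$. For every sequence of admissible step sizes that satisfy $t\ge\theta/(1+\|d\|)$, the first $c_0\theta m$ iterates have $\|d\|_\infty>1$.
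\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:short}, it suffices to show that these iterates are trapped.

(a) Here $\rho=M^{2/3}$. Let $\xi:=\rho/R$, whose initial value is $\xi_0\asymp M^{-1/3}$. We claim that a step from a point with $|y|\le\frac12$ and $\xi\le2\xi_0$ satisfies
\begin{equation}\label{eq:squares}
  (\xi^+)^2+c_2p^2\le\xi^2+C_2M^{-4/3}
\end{equation}
for absolute constants $c_2,C_2>0$. Such a point is trapped. If $\rho^2<8R$, then $\ell<9/\rho$, and Lemma~\ref{lem:short} shows that $\xi^+$ and $p$ are both $\bigO(M^{-2/3})$. This gives~\eqref{eq:squares}. If $\rho^2\ge8R$, then Lemma~\ref{lem:pump} and $\rho/M=M^{-1/3}$ give
\[
  R^+/R\ge1+\tfrac12c_1\eta^2-\bigO(M^{-2/3}).
\]
Since $\eta\lesssim1$, we obtain $(\xi^+)^2\le\xi^2\big(1-c_3\eta^2+\bigO(M^{-2/3})\big)$ for an absolute $c_3>0$. Now~\eqref{eq:squares} follows from $|p|\lesssim\eta\xi$ and $\xi^2\lesssim M^{-2/3}$.

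Let $k\le c_4M^{2/3}$ for a small absolute constant $c_4$, and suppose that the first $k$ steps all start from points of this kind. Summing~\eqref{eq:squares} shows that, after these steps, $\xi^2+c_2\sum p^2\le2\xi_0^2$. Hence $\xi\le2\xi_0$ and
\[
  |y|\le\Big(k\sum p^2\Big)^{1/2}\lesssim\sqrt{c_4},
\]
which is at most $\frac12$ for small $c_4$. Statement (a) follows by induction on $k$.

(b) Let $\chi:=\rho^2/R$, which is initially $M/R_0\le50$. Consider a point with $|y|\le\frac12$ and $\chi\le50$. It is trapped, because $R\ge\rho^2/50\ge M/50$ and $\rho/R\le50/\sqrt M$. By Lemma~\ref{lem:short}, a step from it has $p=\bigO(1/\rho)$. By~\eqref{eq:slow}, $\rho^+=(1+o(1))\rho$ and $\Psi(y)$ changes by $\bigO(1)$.

We claim that $\chi^+\le50$. If $\chi<8$, this follows from $R^+\ge R/2$. Otherwise Lemma~\ref{lem:pump} applies. Since $\|d\|>1$, the step has $\|td\|\ge\theta/2$, and therefore $\eta\gtrsim\theta$. On the other hand, $\rho/M\le\epsilon\theta+M^{-1/2}$. For small $\epsilon$ and large $M$, we conclude that
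\[
  R^+/R\ge1+\tfrac12c_1\eta^2\ge(\rho^+/\rho)^2,
\]
so $\chi^+\le\chi$. The iterates thus stay trapped until $|y|>\frac12$. This requires $|\Psi(y)|>\epsilon\theta M/8$, and so takes $\Omega(\theta M)$ steps.
\end{proof}

Statement (b) covers the damped step $t=1/(1+\|d\|)$ of~\cite{nn} and exact line search over $(0,1]$, with $\theta=1$. It also covers backtracking from $t=1$ with Armijo parameter below $\frac12$, with $\theta$ equal to the backtracking factor~\cite[Section 9.6.4]{bv}. Each of these rules brings $\|d\|$ below $1$ in $\bigO(m)$ steps~\cite[Section 11.5]{bv}, so its worst-case cost per halving of $\mu$ is $\Theta(m)$. A short-step method makes the same change of $\mu$ in $\bigO(\sqrt m)$ steps. By statement (a), no rule with step sizes in $(0,1]$ lets the long-step barrier method match this.

The theorem transfers to the dual barrier method. Write the dual of~\eqref{lp:hard} in inequality form by parameterizing $\{\lambda:A^T\lambda=c\}$. This gives an LP with $m$ inequalities in $m-2$ variables, and exchanges $s$ with $\lambda$, $v$ with $-v$, and $d$ with $-d$. The dual barrier method on this LP therefore produces the iterates analyzed above.

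Our lower bounds concern one constant-factor reduction of $\mu$, and they do not cover barrier steps with $t>1$ or primal-dual search directions. We also leave open the exact exponent for the best barrier step sizes in $(0,1]$, which lies between $\frac23$ and $1$.

\end{document}
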